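# Point-to-point capacity-achieving codes for the K user interference channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rates achievable on the $K$ user SISO Gaussian interference channel (IC) when every code must achieve point-to-point (p2p) capacity, but the codes may be designed jointly. We first give an outer bound that holds for all gains and powers. Next we consider the symmetric IC with $K\ge3$, signal-to-noise ratio $P$ and interference-to-signal ratio $a$. For almost every fixed $a$, the best symmetric rate of such codes is $\frac12\log_2\big((a+\frac1{K-1})P\big)+o(1)$ as $P\to\infty$. We also find this rate exactly when $a(1+(K-1)aP)\le1$, and within a bounded gap when $a=P^{\alpha-1}$ for fixed $\alpha\ge0$, $\alpha\neq1$. Finally, we determine the generalized degrees of freedom region of these codes for arbitrary link strengths and almost all channel coefficients.

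## I. Introduction

Most codes are designed for a single link with Gaussian noise, and it is natural to ask what they lose when links interfere. In the two user IC, the Han–Kobayashi scheme [1] and its simplification by Etkin, Tse and Wang (ETW scheme) [2] give up p2p optimality so that part of each message can be decoded at the other receiver. Baccelli, El Gamal and Tse [3] found the two user capacity region when both codes must achieve p2p capacity. Each receiver then either treats interference as noise (IAN) or decodes it completely.

With more users, [3] solves the problem under the stronger assumption that the codes also achieve the capacity of every multiple access channel (MAC). A lattice example from [4] is used there to show that this assumption cannot be dropped. Bae, Lee and Kang [5] compared p2p codes, TDMA and the ETW scheme on the $K$ user symmetric IC. They also note this difficulty, and they evaluate the smaller region of Gaussian random codes. To our knowledge, the performance of the whole class of p2p-capacity-achieving codes has not been determined for $K\ge3$.

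The extra freedom in this class is interference alignment, which has been studied mostly without any restriction on the codes. Alignment gives $K/2$ degrees of freedom (DOF) for generic gains [6], [7], and it attains the generalized DOF (GDOF) of the symmetric IC [8]. The closest achievability result to ours is that of Ordentlich, Erez and Nazer [9], whose lattice schemes come within a constant gap of the symmetric capacity outside an outage set of gains. On the converse side, a capacity-achieving code is known to act like Gaussian noise below its decoding threshold [10], [11].

Here we apply this last fact at every noise level to obtain an outer bound for any $K$. For the symmetric IC we construct lattice codes with additional coordinates that are never transmitted. They meet the outer bound within a vanishing gap at high SNR for almost every fixed cross gain. They also reverse the two user comparison: for $K\ge3$ and every interference exponent $\alpha\ne1$, their GDOF is at least that of the ETW scheme evaluated in [5]. For the asymmetric IC with generic coefficients, the outer bound gives the exact GDOF region.

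Section II contains the model and the outer bound. Section III treats the symmetric IC and compares the schemes. Section IV treats the asymmetric IC, and Section V concludes.

## II. $K$ user SISO Gaussian IC

### A. Achievable region of p2p-capacity-achieving codes

Consider the complex channel
$$Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad Z_i\sim\mathcal{CN}(0,1),\quad i=1,\dots,K.$$
Each codeword of length $n$ has energy at most $n$. We write $P_{ij}=|h_{ij}|^2$ and $V_i=\sum_{j\ne i}h_{ij}X_j$. Logarithms have base 2, and $Z$ always denotes independent standard complex Gaussian noise.

Following [3], a sequence of codes with rates tending to $R$ is *p2p-capacity-achieving*, or *good*, if its average error probability on the channel $\sqrt\gamma X+Z$ tends to zero for every $\gamma>s=2^R-1$. We call $s$ its threshold. Let $\mathcal C$ be the set of rate tuples achievable on the IC with good codes, and write $s_j=2^{R_j}-1$. The codes may depend on the gains and on each other. Their internal structure and their decoders are arbitrary.

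For a random vector $W\in\mathbb C^n$, let $H_W(t)=\frac1nh(W+\sqrt tZ)-\log\pi e$. If $\mathbb E\|W-\mathbb EW\|^2\le nQ$, de Bruijn's identity and the standard bounds on Fisher information give
$$\log\frac{t'+Q}{t+Q}\le H_W(t')-H_W(t)\le\log\frac{t'}t,\qquad 0<t\le t'.\tag{1}$$
Hence, if $\mathbb E\|X\|^2\le n$, the gap to capacity
$$\Delta_X(\gamma)=\log(1+\gamma)-\tfrac1nI(X;\sqrt\gamma X+Z)=\log(1+1/\gamma)-H_X(1/\gamma)$$
is nonnegative and nondecreasing in $\gamma$.

**Lemma 1.** *If $(R_1,\dots,R_K)\in\mathcal C$, then uniformly drawn codewords satisfy, for every $i$,*
$$I(X_i;Y_i)\ge nR_i-o(n),\qquad I(X_i;\sqrt{s_i}X_i+Z)\ge nR_i-o(n).\tag{2}$$
*Conversely, suppose that (2) holds with both informations conditioned on a variable $T$, for inputs that are independent given $T$ and have $\mathbb E\|X_j\|^2\le n$. Then the tuple is in $\mathcal C$.*

*Proof.* Fano's inequality gives the first bound. It also gives $\Delta_{X_i}(s_i)\le\Delta_{X_i}(\gamma)\le\log(1+\gamma)-R_i+o(1)$ for every $\gamma>s_i$, which proves the second.

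For the converse, fix a large $n$, regard each block as one letter, and use random coding with coded time sharing. At rates slightly below $R_i$, the expected error probability tends to zero both on the IC and on the p2p channels with SNR $s_i$. The energy constraint is met by appending a small fraction of zeros and replacing the rare violating codewords by zero. A diagonal sequence of these codes has rates tending to $R_i$. It is reliable at every SNR above $s_i$, because a receiver can add noise. ∎

Since $\Delta_X$ is nondecreasing, Lemma 1 shows that lowering any rate keeps a tuple in $\mathcal C$.

### B. Outer bound

The next lemma is the argument used by Polyanskiy and Wu [10] for the corner point of the two user IC.

**Lemma 2.** *Let $X$ be uniform on a good code with threshold $s$. Let $W$ be independent of $X$, with $\mathbb E\|W\|^2=O(n)$. If $t>0$ and $|\beta|^2\le st$, then*
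$$H_{W+\beta X}(t)=H_W(t+|\beta|^2)+o(1).$$

*Proof.* The divergence of $\beta X+\sqrt tZ$ from $\mathcal{CN}(0,(t+|\beta|^2)I)$ is at most $n\Delta_X(|\beta|^2/t)=o(n)$. By Talagrand's inequality [10, (5)], the quadratic Wasserstein distance $\mathsf W_2$ between these laws is $o(\sqrt n)$. Adding $W$ does not increase this distance.

By [10, Corollary 4], vectors $A,A'$ with second moments $O(n)$ satisfy
$$|h(A+\sqrt tZ)-h(A'+\sqrt tZ)|\le O(\sqrt n)\,\mathsf W_2(A+\sqrt tZ,\,A'+\sqrt tZ).$$
Take $A=W+\beta X$ and $A'=W+\beta Z'$, where $Z'$ is an independent copy of $Z$. ∎

Fix receiver $i$ and start from the noise level $x=t$. Whenever an interferer $j$ not yet absorbed has $P_{ij}\le s_jx$, absorb it and increase $x$ by $P_{ij}$. Let $\Gamma_i(t)$ be the final level. Equivalently, $\Gamma_i(t)$ is the least solution of
$$x=t+\sum_{j\ne i:\;P_{ij}\le s_jx}P_{ij}.$$
The absorbed set grows with $t$.

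**Theorem 1.** *Let $(R_1,\dots,R_K)\in\mathcal C$ and $R_i>0$. Put $\nu_i=P_{ii}/s_i$ and $Q_i=\sum_jP_{ij}$. Then $\nu_i\ge1$ and*
$$R_i+\log\frac{\nu_i+Q_i}{1+Q_i}\le\log e\int_1^{\nu_i+P_{ii}}\frac{dt}{\Gamma_i(t)}.\tag{3}$$

*Proof.* The single user bound gives $\nu_i\ge1$. Let $W=V_i+h_{ii}X_i$. By (2) and the left side of (1),
$$R_i-o(1)\le H_W(1)-H_{V_i}(1)\le H_W(\nu_i)-H_{V_i}(1)-\log\frac{\nu_i+Q_i}{1+Q_i}.$$
Lemma 2 gives $H_W(\nu_i)=H_{V_i}(\nu_i+P_{ii})+o(1)$.

Divide $[1,\nu_i+P_{ii})$ into finitely many intervals $[t,t')$ on which the absorbed set is constant. On one such interval, let $P'$ be the absorbed power and let $V'$ be the sum of the remaining interferers. Apply Lemma 2 in the order of absorption, at both $t$ and $t'$. With the right side of (1), this gives
$$H_{V_i}(t')-H_{V_i}(t)=H_{V'}(t'+P')-H_{V'}(t+P')+o(1)\le\log\frac{t'+P'}{t+P'}+o(1).$$
The last logarithm is the contribution of $[t,t')$ to the right side of (3). Summing over the intervals completes the proof. ∎

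For $K=2$, Theorem 1 reduces to the region of [3].

## III. $K$ user SISO Gaussian symmetric IC

### A. Symmetric rate of p2p-capacity-achieving codes

As in [5], let
$$Y_i=\sqrt PX_i+\sqrt{aP}\sum_{j\ne i}X_j+Z_i,\qquad a,P>0.$$
Throughout this section $K\ge3$. Let $C^{good}_{sym}=\sup\{R:(R,\dots,R)\in\mathcal C\}$, and define
$$m=K-1,\qquad Q=P+maP,\qquad s_0=\frac P{1+maP},\qquad D=\sqrt{\frac{1+Q}m}.$$
Gaussian random codes are good, and with IAN decoding they achieve $\log(1+s_0)$.

**Theorem 2.** *If good codes achieve the symmetric rate $\log(1+s)$, then $s\le P$ and*
$$(1+s)\big(1+m\min\{s,aP\}\big)\le1+Q.\tag{4}$$
*In particular, $C^{good}_{sym}\le\log\big(1+\min\{P,\max\{s_0,D\}\}\big)$.*

*Proof.* We may assume $s>0$. Theorem 1 gives $\nu=P/s\ge1$. Here $\Gamma_i(t)=t$ for $t<aP/s$, and $\Gamma_i(t)=t+maP$ otherwise.

1. If $s\ge aP$, the right side of (3) is $\log\frac{\nu+Q}{1+maP}$.
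2. If $s<aP$ and $a\le1+s$, then $1<aP/s\le\nu+P$, and the right side of (3) is $\log\frac{\nu+Q}{1+ms}$.
3. If $a>1+s$, then $(1+s)(1+ms)\le1+s+mas\le1+Q$ directly.

Each case gives (4). It follows that either $s\le s_0$ or $ms^2\le1+Q$. ∎

We now turn to achievability. For $c=(p,q)^T\in\mathbb Z^2$, define
$$F_0(c)=p^2+\frac{q^2}m,\qquad F(c)=F_0(c)+P(p+q\sqrt a)^2.$$
These forms have matrices $G_0=\operatorname{diag}(1,1/m)$ and $G=G_0+Pbb^T$, where $b=(1,\sqrt a)^T$. Since $\det G=D^2$,
$$F(c)F(c')\ge D^2(pq'-p'q)^2.\tag{5}$$
Call $c$ *admissible* if $p\ge1$ and $\gcd(p,q)=1$. By (5), at most one admissible pair has $F(c)<D$. We call it the *short pair*.

**Theorem 3.** *If there is no short pair, then $C^{good}_{sym}\ge\log D$. If $c$ is the short pair, then*
$$C^{good}_{sym}\ge(1-\theta)\log D+\theta\log F(c),\qquad\theta=\frac{\log m}{\log m+2\log F_0(c)}.\tag{6}$$

When all users share a lattice, a short pair causes errors: adding $pu$ to the desired codeword and $qu$ to the interference barely changes the output. We therefore give each lattice point extra coordinates, which must lie in a ball but are not transmitted. Large multiples of $u$ tend to leave that ball. The codebooks are cut-and-project sets in the sense of Meyer [12]. The analysis uses lattice averaging as in [13] and sorts error events by rank as in [14].

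*Proof.* We show that $R>0$ is achievable if, for some $\kappa\ge0$,
$$R<\log D-\frac\kappa2\log m,\qquad R<\min_{c\text{ admissible}}\{\log F(c)+\kappa\log F_0(c)\}.\tag{7}$$
This suffices. With no short pair, take $\kappa=0$. With a short pair $c$, take $\kappa=\log(D/F(c))/\log(\sqrt mF_0(c))$. Both bounds in (7) then equal the right side of (6), because every other admissible pair has $F\ge D$ and $F_0\ge1$.

*Codebooks.* Let $n'=\lceil\kappa n\rceil$. Let $\mathcal B_n\subset\mathbb C^n$ be the centered ball of radius $\sqrt n$, whose volume is $(\pi e)^n2^{o(n)}$. Put $\mathcal W=\mathcal B_n\times\mathcal B_{n'}$, omitting the second factor if $\kappa=0$.

Draw a lattice $\Lambda\subset\mathbb R^{2(n+n')}$ of covolume $\mu=2^{-nR}|\mathcal W|$ from the invariant probability measure. The mean value formulas of Siegel and Rogers [15], [16] state that, for nonnegative measurable $f$,
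$$\mathbb E\sum_{u\in\Lambda\setminus\{0\}}f(u)=\frac1\mu\int f,\qquad \mathbb E\sum_{\substack{v,w\in\Lambda\\ \mathbb R\text{-independent}}}f(v,w)=\frac1{\mu^2}\iint f.\tag{8}$$

Independently of $\Lambda$, draw independent uniform points $\bar X_j=(X_j,X_j')$ from $\mathcal W$. The codebook of user $j$ is $\mathcal A_j=(\Lambda+\bar X_j)\cap\mathcal W$, and only the first $n$ coordinates of a point are sent. Given $\Lambda$ and the cosets, the points $\bar X_j$ are independent and uniform on their codebooks. We may therefore take them as the transmitted points.

The coset of user $j$ has density $|\mathcal A_j|/|\mathcal W|$ on a fundamental domain of volume $\mu$. Hence $\Pr(|\mathcal A_j|\le2^{nR}/n)\le1/n$. Also $\mathbb E|\mathcal A_j|=1+2^{nR}$ by (8). The rates thus tend to $R$ in probability.

*Decoding on the IC.* At receiver $i$, let $\bar S=(S,S')=\sum_{j\ne i}\bar X_j$. Let $M$ be the matrix with rows $X_i,S$, and let $M'$ have rows $X_i',S'$. Then $Y_i=\sqrt Pb^TM+Z_i$. Put
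$$E=M-\sqrt PG^{-1}bY_i=G^{-1}(G_0M-\sqrt PbZ_i).$$
Fix $\epsilon>0$. By the law of large numbers, with probability tending to one,
$$EE^*\preceq(1+\epsilon)nG^{-1},\qquad M'M'^*\preceq(1+\epsilon)n'G_0^{-1}.\tag{9}$$

The receiver knows the cosets of $\bar X_i$ and $\bar S$. It finds any pair in these cosets that satisfies (9), and outputs the first member. If the true pair satisfies (9), an error requires another solution $(\bar X_i+v,\bar S+w)$ with $v,w\in\Lambda$ and $v\ne0$. Since $(E,M')$ is independent of $\Lambda$, we can count these solutions with (8).

First let $v,w$ be linearly independent. Condition (9) implies $\|G^{1/2}E\|^2\le2(1+\epsilon)n$ and $\|G_0^{1/2}M'\|^2\le2(1+\epsilon)n'$ in Frobenius norm. The volume of this set, divided by $\mu^2$, is
$$(1+\epsilon)^{2(n+n')}\,2^{2nR+o(n)}D^{-2n}m^{n'}.$$
For small $\epsilon$ this tends to zero, by the first condition in (7).

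Otherwise $(v,w)=(pu,qu)$ for an admissible $c$ and a nonzero $u=(u_1,u_2)\in\Lambda$. Evaluate the first inequality of (9) for the false pair on the vector $Gc$. This gives
$$\|c^TGE+F(c)u_1\|^2\le(1+\epsilon)nF(c).$$
So $u_1$ lies in a ball of squared radius $(1+\epsilon)n/F(c)$. Likewise, $u_2$ lies in a ball of squared radius $(1+\epsilon)n'/F_0(c)$. The expected number of these solutions is therefore at most
$$(1+\epsilon)^{n+n'}\sum_{c\text{ admissible}}x_c^n,\qquad x_c=\frac{2^R}{F(c)F_0(c)^\kappa}.$$
By (7), $\sup_cx_c<1$. Also $\sum_cx_c^2<\infty$, because $F$ is positive definite. This bound too tends to zero for small $\epsilon$.

*Decoding on the p2p channel.* Let $Y=\sqrt\gamma X_j+Z$ with $\gamma>2^R-1$. The decoder looks for a point $(x,x')\in\mathcal A_j$ with
$$\Big\|x-\frac{\sqrt\gamma}{1+\gamma}Y\Big\|^2\le\frac{(1+\epsilon)n}{1+\gamma}.$$
The true point passes with probability tending to one. By (8), the expected number of false points is at most $\big((1+\epsilon)2^R/(1+\gamma)\big)^n$, which tends to zero for small $\epsilon$.

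The codebooks do not depend on $\gamma$ or $\epsilon$. Let $\gamma$ decrease slowly to $2^R-1$ as $n$ grows. Markov's inequality then gives deterministic lattices and cosets for which all rates tend to $R$ and all $2K$ error probabilities tend to zero. These codes are good. ∎

### B. Interference regimes and performance comparison

We first locate the regime in which IAN decoding is optimal among good codes.

**Corollary 1.** *If $aP\le s_0$, that is, if $a(1+maP)\le1$, then $C^{good}_{sym}=\log(1+s_0)$. If $aP>s_0+1-1/m$, then $C^{good}_{sym}>\log(1+s_0)$.*

*Proof.* By (4), either $s<aP$ or $s\le s_0$. This proves the first claim.

For the second, note that $F(0,1)=aP+1/m>1+s_0$ and $D^2=(1+s_0)F(0,1)$. Thus $D>1+s_0$, and (5) gives $F(c)\ge1+s_0$ for every admissible $c$. Theorem 3 now proves the claim unless there is a short pair with $\theta=1$. That pair is $(1,0)$, for which $F=1+P>1+s_0$. ∎

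Next we fix the cross gain and let the SNR grow.

**Corollary 2.** *Fix $K$ and $a$, and let $P\to\infty$. If $\sqrt a$ is irrational, then $C^{good}_{sym}/\log P\to\frac12$. For almost every $a$, and whenever $\sqrt a$ is an algebraic irrational,*
$$C^{good}_{sym}=\frac12\log\Big(\Big(a+\frac1{K-1}\Big)P\Big)+o(1).\tag{10}$$

*Proof.* We have $D=\Theta(\sqrt P)$ and $s_0=O(1)$. Theorem 2 gives $C^{good}_{sym}\le\log D+o(1)$, which is the right side of (10). By Theorem 3, only values of $P$ with a short pair remain to be considered.

If $\sqrt a$ is irrational, every fixed admissible pair has $F=\Theta(P)$, so it is eventually not short. Thus $F_0\to\infty$ along the short pairs, and $\theta\to0$. This proves the first claim.

Now suppose that for every $\delta>0$ there is $A_\delta>0$ such that $(p+q\sqrt a)^2\ge A_\delta F_0(c)^{-1-\delta}$ for all admissible $c$. This holds for almost every $a$ by the Borel–Cantelli lemma, and for algebraic irrational $\sqrt a$ by Roth's theorem.

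A short pair then satisfies $D>A_\delta PF_0^{-1-\delta}$, so $D=O(F_0^{1+\delta})$. Since $F\ge F_0$, the loss in (6) is
$$\theta\log\frac DF\le\frac{\log m}{2\log F_0}\big(\delta\log F_0+O(1)\big)=\frac\delta2\log m+o(1).$$
Letting $\delta\to0$ proves (10). ∎

When the interference and the signal grow with different exponents, no arithmetic condition is needed.

**Corollary 3.** *Fix $K$ and $\alpha\ge0$ with $\alpha\ne1$, and let $a=P^{\alpha-1}$. As $P\to\infty$,*
$$C^{good}_{sym}=d(\alpha)\log P+O(1),\qquad d(\alpha)=\begin{cases}\max\{1-\alpha,\frac12\},&\alpha<1,\\ \min\{1,\frac\alpha2\},&\alpha>1.\end{cases}$$
*The implied constant depends only on $K$ and $\alpha$.*

*Proof.* Here $D=\Theta(P^{\max\{1,\alpha\}/2})$ and $s_0\le P^{1-\alpha}$, so Theorem 2 gives the upper bound. IAN decoding attains it for $\alpha\le\frac12$.

For larger $\alpha$, we use Theorem 3. If there is no short pair, we are done. If the short pair is $(1,0)$, the rate in (6) is $\log(1+P)$.

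Any other short pair has $q\ne0$ and, for large $P$,
$$|p+q\sqrt a|<\sqrt{D/P}\le\tfrac12\max\{1,\sqrt a\}.$$
For $\alpha<1$ this forces $|q|\ge1/(2\sqrt a)$. For $\alpha>1$ it forces $p\ge\sqrt a/2$. In both cases $\log F_0\ge|\alpha-1|\log P-O(1)$. Hence $\theta\log D=O(1)$, and (6) gives $\log D-O(1)$. ∎

For $\alpha>1$, the two user strong interference bound [1] limits arbitrary codes to $\min\{\log(1+P),\frac12\log(1+P+aP)\}$. Good codes are therefore within a bounded gap of the unrestricted symmetric capacity, with no outage set.

The rate formulas in [5, Section III] give the following GDOF for the schemes considered there.

- **Gaussian random codes or TDMA:** $\max\{1-\alpha,1/K\}$ for $\alpha<1$, and $\min\{1,\alpha/K\}$ for $\alpha>1$.
- **The ETW scheme:** $1-\alpha+\min\{(2\alpha-1)^+/m,\ \alpha/K\}$ for $\alpha<1$, and $\min\{1,\alpha/K\}$ for $\alpha>1$.

Since $m\ge2$, both are at most $d(\alpha)$ for every $\alpha\ne1$. Both are strictly smaller when, in addition, $\frac34<\alpha<K$. Thus the GDOF advantage of the ETW scheme over good codes is special to two users.

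The gain also appears at moderate SNR. Take $K=3$, $P=100$ and $a=0.1$, which lies in the noisy interference regime of [5]. IAN decoding gives 2.53 bits, while TDMA and the ETW scheme each give 2.74 bits. The short pair is $(1,-3)$, and (4) and (6) give $2.88<C^{good}_{sym}<3.01$.

## IV. $K$ user SISO Gaussian asymmetric IC

For general gains we align interference with scalar constellations, which do not achieve p2p capacity. The following lemma turns them into exactly good codes at a controlled cost. The idea is similar to Tao's use of low-entropy shifts to make a random variable uniform on a group [17].

**Lemma 3.** *Let $X_1,\dots,X_K$ be independent, finitely valued scalar inputs with $\mathbb E|X_j|^2\le1$. A tuple of positive rates is in $\mathcal C$ if*
$$R_i<I(X_i;Y_i)-K-\sum_{j\ne i}\Delta_{X_j}(s_j)\qquad\text{for every }i.$$

*Proof.* Let $G_j\sim\mathcal{CN}(0,1)$ be independent of everything else. Put $E_j=G_j-X_j$, $\sigma_j=s_j^{-1/2}$ and $O_j=G_j+\sigma_jZ$. Then $I(X_j;E_j)=h(E_j)-h(G_j)\le1$. Also
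$$h(E_j,O_j)=h(X_j+\sigma_jZ,\ G_j+\sigma_jZ)\ge h(X_j+\sigma_jZ)+h(G_j).$$
Hence $I(E_j;O_j)\le1+\Delta_{X_j}(s_j)$. Choose $r_j$ slightly larger than this bound.

Let $T$ consist of one list for each user $j$, containing $\lceil2^{nr_j}\rceil$ independent i.i.d. sequences $E_j^n$. User $j$ picks a uniform entry of its list. It then draws $X_j^n$ letter by letter from the law of $X_j$ given $E_j$, and uses the input $\tilde X_j=X_j^n+E_j^n$. Unconditionally, $\tilde X_j\sim\mathcal{CN}(0,I)$.

We now use Wyner's soft covering argument [18]. Let $O_j^n=\tilde X_j+\sigma_jZ$, and let $\imath$ be the information density of $(E_j^n,O_j^n)$. Jensen's inequality over the unused entries, followed by the law of large numbers in $L^1$, gives
$$I(T;O_j^n)\le\mathbb E\log(1+2^{\imath-nr_j})=o(n).$$
Thus $I(\tilde X_j;O_j^n\mid T)=nR_j-o(n)$.

Write $E=(E_1,\dots,E_K)$, and let tildes denote signals produced by the new inputs. Conditioning on the list indices gives
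$$h(\tilde Y_i\mid T)\ge nh(Y_i\mid E),$$
$$h(\tilde V_i+Z_i\mid T)\le nh(V_i+Z_i\mid E)+\sum_{j\ne i}(nr_j+1).$$
Subtracting, and using $I(X_i;Y_i\mid E)\ge I(X_i;Y_i)-1$, we get
$$\tfrac1nI(\tilde X_i;\tilde Y_i\mid T)\ge I(X_i;Y_i)-1-\sum_{j\ne i}r_j-o(1).$$
Lemma 1 completes the proof. ∎

Now let $h_{ij}=g_{ij}P^{\alpha_{ij}/2}$, with fixed $g_{ij}\ne0$ and $\alpha_{ij}\ge0$. Put $L=\log P$. The GDOF region of good codes is the set of limits $d=\lim_{P\to\infty}R(P)/L$, where $R(P)\in\mathcal C$ at power $P$. Define
$$U_i=\bigcup_{j\ne i}(\alpha_{ij}-d_j,\ \alpha_{ij}],$$
and let $|\cdot|$ denote the length of a subset of $\mathbb R$.

**Theorem 4.** *Every point in the GDOF region of good codes satisfies*
$$0\le d_i\le\big|[0,\alpha_{ii}]\setminus U_i\big|,\qquad i=1,\dots,K.\tag{11}$$
*If the $g_{ij}$ are algebraically independent over $\mathbb Q$, as holds almost everywhere, the region is exactly (11).*

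In words, a good code occupies the top $d_j$ signal levels at every receiver. The desired user can use all the unoccupied levels below its own received power.

The construction combines monomials in the gains [6], [7] with signal levels [4]. Its averaging step is the one used in Kaufman's proof of the projection theorem [19].

*Proof.* *Converse.* Suppose $d_i>0$. For large $P$ we have $1\le\nu_i\le P_{ii}$. Substituting $t=P^x$ in (3) gives
$$\frac{R_i}L\le\int_0^{\alpha_{ii}+o(1)}\frac{P^x}{\Gamma_i(P^x)}\,dx.$$
The integrand is at most one. If $\alpha_{ij}-d_j<x<\alpha_{ij}$ for some $j\ne i$, then $j$ is absorbed for large $P$, and the integrand tends to zero. Fatou's lemma, applied to one minus the integrand, gives (11).

*Inputs.* Let $d$ satisfy (11). Users with $d_j=0$ stay silent, so assume that all $d_j>0$. Fix integers $N,B\ge2$, and put
$$\omega=K(K-1),\qquad\lambda=N^\omega\log B,\qquad1+\epsilon=\Big(1+\frac1N\Big)^\omega\frac{\log KB}{\log B}.$$
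We can make $\epsilon$ arbitrarily small. Constants below do not depend on $P$.

For $\ell\in\mathbb Z$, draw $\zeta_\ell$ independently and uniformly from the disc $|\zeta|^2\le2^{\ell\lambda}$. For $v=(\ell,k)$ with $k\in\{0,\dots,N\}^{K\times K}$, define a generator and its level by
$$\xi_v=\zeta_\ell\prod_{i,j}h_{ij}^{k_{ij}},\qquad t_v=\frac{\ell\lambda}L+\sum_{i,j}k_{ij}\alpha_{ij}.$$
Then $|\xi_v|^2=O(P^{t_v})$. For each $k$, an interval of length $x$ contains $xL/\lambda+O(1)$ levels.

Let $\mathcal K$ be the set of the $N^\omega$ arrays with zero diagonal and all entries below $N$. Set
$$X_j=\rho\sum_{v:\ k\in\mathcal K,\ -d_j<t_v\le0}w_{j,v}\,\xi_v,$$
where the digits $w_{j,v}$ are independent and uniform on $\{0,\dots,B-1\}$. By summing a geometric series, we can choose a constant $\rho>0$ for which $|X_j|\le1$.

*Entropy of the interference.* Multiplication by $h_{ij}$ raises $k_{ij}$ by one and the level by $\alpha_{ij}$. Thus $V_i=\rho\sum_vu_v\xi_v$, where the arrays have zero diagonal and the levels lie in $U_i$. The coefficients $u_v$ are independent, and each is a sum of between one and $K-1$ digits.

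The terms with $t_v\le0$ have a bounded sum. Bounding the entropy of each other coefficient by $\log KB$ gives, for every choice of the $\zeta_\ell$,
$$h(V_i+Z_i)\le(1+\epsilon)\,|U_i\cap(0,\infty)|\,L+O(1).\tag{12}$$

*Entropy lower bounds.* The generators in $h_{ii}X_i$ have $k_{ii}=1$, so their indices differ from those in $V_i$. Each of the $2K$ variables $X_j$ and $V_i+h_{ii}X_i$ therefore has the form $W=\rho\sum_vu_v\xi_v$. It has $O(L)$ independent integer coefficients in $[0,KB)$, and each takes any given value with probability at most $1/B$.

Let $n(\tau)$ be the number of its terms with level above $\tau$. Put $t_0=-d_j$ if $W=X_j$, and $t_0=0$ otherwise. We claim that the $\zeta_\ell$ can be fixed so that all $2K$ variables satisfy
$$h(W+P^{t_0/2}Z)\ge\min_{\tau\ge t_0}\{\tau L+n(\tau)\log B\}-O(\log L).\tag{13}$$

Form $W'$ from an independent copy $u'$ of the coefficients, using the same generators. Let $\phi$ be the density of $\mathcal{CN}(0,2P^{t_0})$. Differential entropy is at least the Rényi entropy of order two, so the left side of (13) is at least $-\log\mathbb E_{u,u'}\phi(W-W')$.

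Fix $u,u'$, and let $\tau$ be the maximum of $t_0$ and the levels at which they differ. We show that $\mathbb E_\zeta\phi(W-W')=O(P^{-\tau})$. This is immediate if $\tau=t_0$.

Otherwise, let $u$ and $u'$ differ at an index $(\ell,k)$ of level $\tau$. Then $W-W'$ equals $\rho\zeta_\ell f(h)$ plus terms independent of $\zeta_\ell$. Here $f$ belongs to a fixed finite set of nonzero integer polynomials. The highest power of $P$ in $f(h)$ is $P^{\sum k_{ij}\alpha_{ij}/2}$. Its coefficient is a nonzero integer polynomial evaluated at $(g_{ij})$, so it does not vanish.

For large $P$, the term $\rho\zeta_\ell f(h)$ is therefore uniform on a disc whose area is at least a constant times $P^\tau$. Since $\phi$ integrates to one, the estimate follows.

The variable $\tau$ takes $O(L)$ values, each with probability at most $B^{-n(\tau)}$. Hence
$$\mathbb E_{\zeta,u,u'}\phi(W-W')\le O(L)\max_{\tau\ge t_0}P^{-\tau}B^{-n(\tau)}.$$
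Markov's inequality and a union bound over the $2K$ variables prove (13).

*Rates.* Fix $0<\eta<\min_jd_j$, and put $R_j=(d_j-\eta)L$. For $W=X_j$ and $\tau\ge-d_j$, we have $n(\tau)\log B\ge(-\tau)^+L-O(1)$. So the right side of (13) is at least $-O(\log L)$. Since $P^{-d_j}\le1/s_j\le1$ for large $P$, it follows that
$$\Delta_{X_j}(s_j)=O(\log L).\tag{14}$$

For $W=V_i+h_{ii}X_i$, divide $U_i$ into finitely many disjoint intervals, each covered by one interferer. Counting levels gives
$$n(\tau)\log B\ge\Big(|U_i\cap(\tau,\infty)|+\min\{d_i,(\alpha_{ii}-\tau)^+\}\Big)L-O(1).$$
Subtracting (12) from (13), we obtain
$$\frac{I(X_i;Y_i)}L\ge\min_{\tau\ge0}\Big\{\big|[0,\tau]\setminus U_i\big|+\min\{d_i,(\alpha_{ii}-\tau)^+\}\Big\}-\epsilon\max_{j}\alpha_{ij}-o(1).$$
The minimum is at least $d_i$, because (11) gives
$$\big|[0,\tau]\setminus U_i\big|+(\alpha_{ii}-\tau)^+\ge\big|[0,\alpha_{ii}]\setminus U_i\big|\ge d_i.$$

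Choose $N$ and $B$ so that $\epsilon\max_{i,j}\alpha_{ij}<\eta$. By (14) and Lemma 3, the rates $(d_j-\eta)L$ are in $\mathcal C$ for all large $P$. Letting $\eta$ tend slowly to zero completes the proof. ∎

When all $\alpha_{ij}=1$, condition (11) says that $d\ge0$ and $d_i+d_j\le1$ for $i\ne j$. These inequalities hold for arbitrary codes [20]. For almost all fixed gains, good codes therefore achieve the entire DOF region, whose maximum sum is $K/2$. The MAC-capacity-achieving codes of [3] give a sum of at most one.

## V. Concluding remarks

Requiring p2p optimality determines which signal levels a code occupies, but it does not prevent different codes from aligning on those levels. On the symmetric IC with $\alpha\ne1$, good codes consequently have the same GDOF per user for every $K$. Unlike Gaussian random codes, the codes constructed here require coordination among the transmitters and knowledge of the gains.

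Theorems 2 and 3 do not coincide in general at finite SNR. The converse charges $\log(1+ms)$ for the sum of the interferers, while a common lattice spends $\log(m+ms)$. Closing this difference remains open. So does the high SNR behavior for general rational $\sqrt a$, and any refinement of Theorem 4 beyond GDOF.
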